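# Mining All Closed Sequential Patterns in Output-Polynomial Time with Medians

Claude

*Autonomous unpublished manuscript*

**Abstract:** Closed patterns are a lossless summary of a dataset. Closed itemsets are determined by their support sets and are generated from the transactions by intersection. Closed sequential patterns have neither property, and we ask what takes the place of each. For datasets of strings, we prove that the number of closed patterns with a given support set is at most the product, over the pairs of transactions in that set, of their numbers of maximal common subsequences. This bound is attained for all values of the factors. We then show that every closed pattern is either a maximal common subsequence of at most two transactions, or the *median* of three longer closed patterns, which a voting procedure computes in polynomial time. For sequences of itemsets, the upper bound and the generation theorem hold with triples of transactions and medians of four patterns. We obtain what is, to our knowledge, the first output-polynomial algorithm that lists all the closed sequential patterns of an arbitrary dataset. It reports the $K$ longest ones in time $K^3$ (for strings) or $K^4$ (in general) times a polynomial in the input size. With a minimum frequency threshold, output-polynomial time is known to be impossible unless P = NP.

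**Keywords:** data mining; closed sequential patterns; maximal common subsequences; output-sensitive enumeration; Rademacher complexity

## 1. Introduction

Sequential pattern mining [1] looks for ordered lists of events that recur in a collection of transactions. Since a single transaction may contain exponentially many patterns, one often keeps only the *closed* ones, those that cannot be extended without losing a supporting transaction. The set $CS(\mathcal D)$ of closed patterns of a dataset $\mathcal D$ determines the support set of every pattern.

Santoro, Tonon, and Vandin [2] use the whole set $CS(\mathcal D)$, with no frequency threshold, to bound the Rademacher complexity of sequential patterns. In adapting an argument for itemsets [3], they meet two obstacles. The first is that several closed sequential patterns may share one support set. Their Lemma 1 exhibits this phenomenon, and bounds the number of such patterns only by $|CS(\mathcal D)|$. The second is that their Theorem 7 needs the family of all support sets, so they replace it with an estimate obtained by counting subsequences.

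For itemsets, a single operation settles both matters. The only possible closed itemset with support set $W$ is the intersection of the transactions in $W$, and repeated intersections list all closed itemsets in time polynomial in their number. This suggests the question we study: *what replaces intersection for closed sequential patterns?*

There are reasons to expect that nothing does. Two sequences can have exponentially many maximal common subsequences, and those of many sequences cannot be listed in output-polynomial time unless P = NP [4]. We show that a replacement nevertheless exists, if one combines more than two patterns at a time.

### 1.1. Our Contributions

Throughout, $\kappa=2$ if every itemset in the dataset is a singleton, as in text and click-stream data, and $\kappa=3$ otherwise.

- We bound the number of closed patterns with support set $W$ by an efficiently computable product over the $\kappa$-element subsets of $W$ (Theorem 1). For strings the bound is attained (Theorem 2). A Helly-type property follows: if every set of at most $\kappa$ transactions has a unique maximal common subsequence, then every set of transactions does.
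- We define the median of $\kappa+1$ sequences. Medians generate $CS(\mathcal D)$ from the maximal common subsequences of at most $\kappa$ transactions (Theorem 3). When a median exists, it is unique and computable in polynomial time (Lemma 2).
- We list $CS(\mathcal D)$, longest patterns first, in incremental polynomial time (Theorem 4). The number of transactions, their lengths, and the number of items are all unrestricted.
- We deduce that the family of support sets needed in Reference [2] can be computed in time polynomial in the input size and $|CS(\mathcal D)|$. Here $|CS(\mathcal D)|$ cannot be replaced by the size of that family unless FPT = W[1] (Theorem 5).

### 1.2. Related Work

Closed itemsets can be listed with polynomial delay, even under a frequency threshold [5]. Arimura and Uno [6] obtained similar guarantees for other classes with a closure operator, such as rigid motifs with wildcards. For sequential patterns, CloSpan [7] and BIDE [8] are standard practical miners, but they come with no output-sensitive guarantee. Closed sequences have been described as maximal common subsequences, and closure has been recovered at the level of *sets* of sequences [9,10]. That description does not bound the cost of computing these sets.

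The closest work is that of Buzzega et al. [4]. They prove that the maximal common subsequences of many strings, which are the closed patterns of frequency 1, cannot be listed in output-polynomial time unless P = NP, and that counting them is #P-complete. Extending the two-string algorithm of Conte et al. [11], they list those of $k$ strings of length $\ell$ with delay $O(k\ell^{2k+1})$. Applying this to every set of transactions yields $CS(\mathcal D)$, but with an overhead exponential in the number of transactions. Our algorithm removes that overhead.

Our subroutine for at most three transactions (Lemma 3) adapts known ideas to sequences of itemsets, namely Sakai's maximality test [12] and the graph representation of Reference [13]. The median is in the spirit of the near-unanimity operations of Baker and Pixley [14], and its computation resembles majority alignment in trace reconstruction [15]. Saturation under an operation of fixed arity is a standard route to incremental polynomial time [16]. What is new here is that closed sequential patterns admit such an operation.

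## 2. Preliminaries

We first fix notation, mostly following Reference [2]. We then relate closed patterns to maximal common subsequences and state our measure of efficiency.

### 2.1. Sequential Patterns

An *itemset* is a non-empty subset of a finite set $\mathcal I$ of items. A *sequence*, or *pattern*, is a finite list $p=p[1]\cdots p[m]$ of itemsets. Its *length* is $|p|=m$, and its *item-length* is $\|p\|=\sum_j|p[j]|$. Juxtaposition denotes concatenation. A *string* is a sequence of singletons, written without braces. We allow the empty sequence, which adds at most one closed pattern.

We write $p\sqsubseteq t$, and say that $t$ *contains* $p$, if there are $i_1<\dots<i_m$ with $p[j]\subseteq t[i_j]$ for all $j$. We write $p\sqsubset t$ if also $p\ne t$, in which case $\|p\|<\|t\|$. An *extension* of $p$ is obtained by inserting one singleton itemset, or by adding one new item to one itemset. If $p\sqsubset t$, then $t$ contains an extension of $p$: fix an embedding and add an item occurrence that it does not use.

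Let $\mathrm{next}_t(i,A)$ be the least $j>i$ with $A\subseteq t[j]$, or $\infty$ if there is none. Set $\mathrm{end}_t(u)=0$ for the empty sequence $u$, and
$$\mathrm{end}_t(uA)=\mathrm{next}_t(\mathrm{end}_t(u),A).$$
Thus $\mathrm{end}_t(u)$ is the position where the leftmost embedding of $u$ in $t$ ends. We use the standard fact that $uv\sqsubseteq t$ if and only if $\mathrm{end}_t(u)$ is finite and the part of $t$ after that position contains $v$.

### 2.2. Closed Patterns and Maximal Common Subsequences

A *dataset* $\mathcal D$ is a bag of $n\ge1$ sequences, called *transactions*. Equal transactions count as distinct members. We write $\ell$ for the largest item-length of a transaction, and $\|\mathcal D\|=n+|\mathcal I|+\sum_{t\in\mathcal D}\|t\|$ for the input size.

The *support set* of $p$ is $T_{\mathcal D}(p)=\{t\in\mathcal D:p\sqsubseteq t\}$. The pattern $p$ is *closed* if every $q\sqsupset p$ has a strictly smaller support set. Closedness can be tested in polynomial time by trying all extensions. We denote by $CS_W(\mathcal D)$ the set of closed patterns whose support set is exactly $W$.

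For a non-empty bag $W$ of sequences, $MCS(W)$ is the set of its *maximal common subsequences*, the $\sqsubseteq$-maximal sequences contained in all members of $W$. Every common subsequence of $W$ is contained in a maximal one. We have the known relations [9,10]
$$CS_W(\mathcal D)\subseteq MCS(W),\qquad CS(\mathcal D)=\bigcup_{\emptyset\ne W\subseteq\mathcal D}MCS(W).\tag{1}$$
Indeed, a closed pattern has a non-empty support set and is a maximal common subsequence of it. Conversely, if $p\in MCS(W)$, then every $q\sqsupset p$ is missing from some transaction of $W\subseteq T_{\mathcal D}(p)$.

### 2.3. Output-Sensitive Mining

A listing algorithm is *output-polynomial* if its running time is polynomial in the input size and the number of outputs. It runs in *incremental polynomial time* if, for every $K$, it produces $K$ outputs or halts within time polynomial in the input size and $K$. The two usual approaches to closed patterns are not output-polynomial, even on three transactions.

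**Example 1.** *Let $s=a_1b_1c_1\cdots a_mb_mc_m$ and $\bar s=b_1a_1c_1\cdots b_ma_mc_m$. Let $d$ be a further item, and let*
$$\mathcal D=\{\bar s\,s\,d,\ \ s\,d\,\bar s\,s,\ \ \bar s\}.$$
*The third transaction is contained in the first two, whose maximal common subsequences are $sd$ and $\bar ss$. By (1), there are five closed patterns: these two and the three transactions.*

*The first approach intersects closed patterns with transactions. Here $MCS(\{sd,\bar s\})$ consists of the $2^m$ strings $x_1c_1\cdots x_mc_m$ with $x_j\in\{a_j,b_j\}$, and none of them is closed.*

*The second approach, used by BIDE, grows prefixes. It prunes a prefix only if a proper super-sequence has the same end positions in all supporting transactions. No prefix of these $2^m$ strings has this property, so all of them are visited.*

## 3. Closed Sequential Patterns with the Same Support Set

In this section, we bound $|CS_W(\mathcal D)|$. The starting point is that, although two patterns can be interleaved in exponentially many ways, only $\kappa$ things can happen at the first place where they differ. When $\kappa=2$, all sequences under consideration are strings.

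**Lemma 1.** *Let $x$ and $y$ be sequences, neither of which contains the other. There is a set $Z$ of at most $\kappa$ sequences, each a proper super-sequence of $x$ or of $y$, such that every sequence containing both $x$ and $y$ contains a member of $Z$.*

**Proof.** Neither sequence is a prefix of the other, so $x=uAx'$ and $y=uBy'$ for itemsets $A\neq B$. By symmetry, assume $B\not\subseteq A$. Let $t$ contain $x$ and $y$, and put $i=\mathrm{end}_t(uA)$ and $j=\mathrm{end}_t(uB)$. Then $t$ contains $x'$ after position $i$, and $y'$ after position $j$.

- If $i<j$, then $t$ contains $uABy'\sqsupset y$.
- If $j<i$, then $t$ contains $uBAx'\sqsupset x$.
- If $i=j$, then $t$ contains $u(A\cup B)x'\sqsupset x$.

These three sequences do not depend on $t$, and the last case cannot occur if $t$ is a string. □

**Theorem 1.** *For every $W\subseteq\mathcal D$ with $|W|\ge\kappa$,*
$$|CS_W(\mathcal D)|\ \le\ |MCS(W)|\ \le\prod_{J\subseteq W,\ |J|=\kappa}|MCS(J)|.\tag{2}$$

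**Proof.** The first inequality follows from (1). For each $x\in MCS(W)$ and each $\kappa$-element set $J\subseteq W$, choose $r_J(x)\in MCS(J)$ containing $x$. It suffices to show that the map $x\mapsto(r_J(x))_J$ is injective.

Let $x\ne y$ belong to $MCS(W)$, and take $Z$ from Lemma 1. By the maximality of $x$ and $y$, each member of $Z$ is missing from some transaction of $W$. Choose one such transaction for each member, and complete the chosen transactions to a $\kappa$-element set $J\subseteq W$. No member of $Z$ is common to $J$.

If $r_J(x)=r_J(y)$, this sequence contains both $x$ and $y$, and hence a member of $Z$. That member is then common to $J$, a contradiction. □

The product in (2) can be computed in polynomial time by Lemma 3 below, whereas computing $|MCS(W)|$ is #P-complete [4]. For strings, no better bound in terms of the pairwise counts is possible.

**Theorem 2.** *Let $n\ge2$, and let $m_{ij}$, $1\le i<j\le n$, be positive integers. There is a dataset of strings $\mathcal D=\{t_1,\dots,t_n\}$ such that $|MCS(\{t_i,t_j\})|=m_{ij}$ for all $i<j$, and exactly $\prod_{i<j}m_{ij}$ closed patterns have support set $\mathcal D$.*

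**Proof.** For each $i<j$, let $\alpha_{ij}$ be a string of $m_{ij}$ distinct items used for no other pair, and let $\bar\alpha_{ij}$ be its reverse. Each transaction is a concatenation of one block per pair, in a fixed order. The block for $(i,j)$ is $\alpha_{ij}$ in $t_i$, $\bar\alpha_{ij}$ in $t_j$, and $\alpha_{ij}\bar\alpha_{ij}$ in every other transaction.

Different pairs use disjoint items. Hence the members of $MCS(W)$ are exactly the concatenations of one maximal common subsequence for each block. If $t_i,t_j\in W$, those for block $(i,j)$ are its $m_{ij}$ single items. Otherwise, one version of the block occurring in $W$ is contained in all the others, and there is one choice. Therefore
$$|MCS(W)|=\prod_{i<j:\ t_i,t_j\in W}m_{ij}.$$
For $W=\mathcal D$, all these patterns have support set exactly $\mathcal D$. □

Theorem 1 also gives a local condition under which a sequential dataset behaves like a dataset of itemsets.

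**Corollary 1.** *Suppose that every non-empty set of at most $\kappa$ transactions has a unique maximal common subsequence. Then so does every non-empty set of transactions. Moreover, distinct closed patterns have distinct support sets, and the family of support sets is closed under intersection.*

**Proof.** The first two claims follow from (1) and (2). If $W=T_{\mathcal D}(p)\cap T_{\mathcal D}(q)$ is non-empty, its unique maximal common subsequence contains $p$ and $q$, and so has support set $W$. The empty set is the support set of any pattern of item-length greater than $\ell$. □

## 4. Medians of Sequential Patterns

In this section, we introduce the operation that replaces intersection. We first show that it generates the closed patterns, and then how to compute it.

**Definition 1.** *A sequence $x$ is a* median *of the sequences $q_0,\dots,q_\kappa$ if $x\in MCS(\{q_i,q_j\})$ for all $i\ne j$.*

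**Example 2.** *The construction of Theorem 2, with $n=3$ and all $m_{ij}=2$, gives*
$$t_1=ab\,cd\,effe,\qquad t_2=ba\,cddc\,ef,\qquad t_3=abba\,dc\,fe.$$
*The closed patterns $q_0=acdef$, $q_1=abdfe$, and $q_2=badce$ come from the three pairs of transactions. The pairs $\{q_0,q_1\}$, $\{q_0,q_2\}$, and $\{q_1,q_2\}$ have maximal common subsequences $\{ade,adf\}$, $\{ade,ace\}$, and $\{ade,bde\}$, respectively. No pair singles out one pattern, but the triple has the median $ade$. It is one of the eight closed patterns supported by all three transactions.*

### 4.1. Generating the Closed Sequential Patterns

**Theorem 3.** *Every $p\in CS(\mathcal D)$ satisfies at least one of the following:*

1. *$p\in MCS(J)$ for a non-empty set $J$ of at most $\kappa$ transactions;*
2. *$p$ is a median of closed patterns $q_0,\dots,q_\kappa$, each of item-length greater than $\|p\|$.*

**Proof.** By (1), there is an inclusion-minimal non-empty $W\subseteq\mathcal D$ with $p\in MCS(W)$. If $|W|\le\kappa$, the first alternative holds. Otherwise, choose distinct members $t_0,\dots,t_\kappa$ of $W$.

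For each $i$, the pattern $p$ is common to $W\setminus\{t_i\}$. By the minimality of $W$, it is not maximal there. Hence some $q_i\in MCS(W\setminus\{t_i\})$ satisfies $q_i\sqsupset p$, and $q_i$ is closed by (1).

For $i\neq j$, the sets $W\setminus\{t_i\}$ and $W\setminus\{t_j\}$ cover $W$. Every common subsequence of $q_i$ and $q_j$ is therefore common to $W$, and cannot properly contain $p$. Thus $p\in MCS(\{q_i,q_j\})$. □

### 4.2. Computing the Median

To use Theorem 3, we must recover $p$ from $q_0,\dots,q_\kappa$. Each set $MCS(\{q_i,q_j\})$ may be exponentially large, so we cannot search through it. Instead, we let the $q_i$ vote on the next itemset.

Let $u$ be a common subsequence of $q_0,\dots,q_\kappa$. For an itemset $A$, write $\pi_i(A)=\mathrm{end}_{q_i}(uA)$. When this position is finite, define
$$G_i(A)=\bigcup_{\mathrm{end}_{q_i}(u)<j<\pi_i(A)}q_i[j],\qquad H_i(A)=q_i[\pi_i(A)]\setminus A.$$
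These are the items that $q_i$ skips in order to reach $A$, and the items that it leaves unused when it matches $A$.

**Definition 2.** *The itemset $A$ is* admissible *after $u$ if all the positions $\pi_i(A)$ are finite, the sets $G_0(A),\dots,G_\kappa(A)$ are pairwise disjoint, and the sets $H_0(A),\dots,H_\kappa(A)$ are pairwise disjoint.*

For three strings, an item is admissible when it occurs in all three remaining suffixes and no other item precedes its first occurrence in two of them.

**Algorithm 1:** Median($q_0,\dots,q_\kappa$).

```
Data: Sequences q_0, ..., q_κ.
Result: A common subsequence, equal to the median if a median exists.
u ← empty sequence;
while some itemset A is admissible after u do
    u ← uA;
return u;
```

**Lemma 2.** *Algorithm 1 runs in polynomial time. If $q_0,\dots,q_\kappa$ have a median, then it is unique and the algorithm returns it.*

**Proof.** An admissible $A$ equals $q_0[\pi_0(A)]\cap q_1[\pi_1(A)]$, because $H_0(A)$ and $H_1(A)$ are disjoint. Each iteration therefore has at most $|q_0||q_1|$ candidates to test, and at most $|q_0|$ itemsets are appended. This gives the running time.

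Next, we show that at most one itemset is admissible after any $u$. Suppose that $A\ne B$ are both admissible, with $B\not\subseteq A$, and classify the indices $i$.

- If $\pi_i(A)<\pi_i(B)$, then $A\subseteq G_i(B)$. This holds for at most one $i$.
- If $\pi_i(B)<\pi_i(A)$, then $B\subseteq G_i(A)$. This holds for at most one $i$.
- If $\pi_i(A)=\pi_i(B)$, then $\emptyset\ne B\setminus A\subseteq H_i(A)$. This holds for at most one $i$, and for none in the case of strings.

These cases account for at most $\kappa$ of the $\kappa+1$ indices, a contradiction.

Now let $x$ be a median, and write $x=uAx'$. We claim that $A$ is admissible after $u$. Each $\pi_i(A)$ is finite, and $q_i$ contains $x'$ after that position. If $b\in G_i(A)\cap G_j(A)$ with $i\ne j$, then both $q_i$ and $q_j$ contain $u\{b\}Ax'$. If $b\in H_i(A)\cap H_j(A)$, then both contain $u(A\cup\{b\})x'$. Either conclusion contradicts $x\in MCS(\{q_i,q_j\})$, which proves the claim.

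By induction on the prefix, the algorithm reaches $u=x$. It then stops, since an admissible $A$ would make $xA$ common to all the $q_i$. Every median thus equals the output of the algorithm. □

With fewer arguments, uniqueness fails. Both $a$ and $b$ are maximal common subsequences of the strings $ab$ and $ba$. Both are also maximal common subsequences of every pair among $ab$, $ba$, and the one-itemset sequence $\{a,b\}$.

## 5. Algorithm for Closed Sequential Pattern Mining

We now combine these results into a mining algorithm. The first alternative of Theorem 3 involves at most three transactions, and is handled by dynamic programming.

**Lemma 3** (Proof in Appendix A)**.** *Given a non-empty set $J$ of at most three transactions and an integer $0\le h\le\ell$, the members of $MCS(J)$ of item-length $h$ can be counted in polynomial time, and listed without repetition with polynomial delay.*

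Algorithm 2 proceeds by decreasing item-length, so that the arguments of each median are available when it is needed. The procedure Report($p$) checks whether $p$ is in the trie $\mathcal C$ and, if it is not, inserts it and outputs it. The sequences returned by Algorithm 1 need not be closed, so they are tested first.

**Algorithm 2:** Mining all the closed sequential patterns.

```
Data: Dataset D.
Result: The set CS(D), by non-increasing item-length.
C ← empty trie;
for h ← ℓ down to 0 do
    foreach J ⊆ D with 1 ≤ |J| ≤ κ do
        foreach p ∈ MCS(J) with ||p|| = h do           /* Lemma 3 */
            Report(p);
    foreach (q_0, ..., q_κ) with all q_i ∈ C and ||q_i|| > h do
        p ← Median(q_0, ..., q_κ);
        if ||p|| = h and p is closed then Report(p);
```

**Theorem 4.** *Algorithm 2 outputs exactly the members of $CS(\mathcal D)$, once each, by non-increasing item-length. For every $K\ge1$, it produces $K$ outputs or halts within time $K^{\kappa+1}\,\mathrm{poly}(\|\mathcal D\|)$. In particular, its total running time is*
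$$|CS(\mathcal D)|^{3}\,\mathrm{poly}(\|\mathcal D\|)\ \text{ for strings},\qquad |CS(\mathcal D)|^{4}\,\mathrm{poly}(\|\mathcal D\|)\ \text{ in general}.$$

**Proof.** Every reported pattern is closed, by (1) or by the explicit test. The trie prevents repetitions, and round $h$ reports only patterns of item-length $h$.

We prove completeness by downward induction on $h$. Suppose that, when round $h$ starts, $\mathcal C$ contains all closed patterns of item-length greater than $h$. This is vacuous for $h=\ell$. Let $p$ be closed, with $\|p\|=h$. If $p$ satisfies the first alternative of Theorem 3, the first loop reports it. Otherwise, $p$ is the median of a tuple examined by the second loop, and Lemma 2 shows that this loop reports it.

For the time bound, consider the execution up to the $K$-th output, or up to termination if there are fewer outputs. Throughout this period, $|\mathcal C|\le K$. There are at most $(\ell+1)n^\kappa$ calls to the listing procedure of Lemma 3. Each call produces distinct patterns, all of which belong to $\mathcal C$ once reported. It therefore produces at most $K$ patterns and costs $K\,\mathrm{poly}(\|\mathcal D\|)$. Each of the $\ell+1$ rounds also examines at most $K^{\kappa+1}$ tuples, at polynomial cost per tuple. Taking $K=|CS(\mathcal D)|+1$ gives the total running time. □

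Stopping after round $h$ lists the closed patterns of item-length at least $h$, in time polynomial in $\|\mathcal D\|$ and in *their* number. A minimum length constraint thus preserves output-polynomial time, whereas a minimum frequency constraint does not unless P = NP [4]. Theorem 3 accounts for the difference: a closed pattern is built from patterns that are longer, but less frequent.

### 5.1. Application to the Rademacher Complexity

Let $V_{\mathcal D}\subseteq\{0,1\}^n$ be the set of indicator vectors of the support sets of all patterns. The empirical Rademacher complexity, and its bound in Theorem 7 of Reference [2], are
$$R_{\mathcal D}=\mathbb E_\sigma\Big[\max_{v\in V_{\mathcal D}}\frac{\langle\sigma,v\rangle}{n}\Big]\ \le\ \inf_{s>0}\ \frac1s\ln\sum_{v\in V_{\mathcal D}}\exp\Big(\frac{s^2\|v\|_2^2}{2n^2}\Big),\tag{3}$$
where $\sigma$ is uniform on $\{-1,1\}^n$.

**Corollary 2.** *The set $V_{\mathcal D}$, and hence every term of the sum in (3), can be determined in time $|CS(\mathcal D)|^{\kappa+1}\mathrm{poly}(\|\mathcal D\|)$. For $\varepsilon,\delta\in(0,1)$, a further $O(n|V_{\mathcal D}|\varepsilon^{-2}\ln(2/\delta))$ operations give an estimate within $\varepsilon$ of $R_{\mathcal D}$ with probability at least $1-\delta$.*

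**Proof.** By Lemma 2 of Reference [2], $V_{\mathcal D}$ consists of the zero vector and the vectors of the closed patterns, so Theorem 4 applies. If the empty pattern is not wanted, it is simply discarded. The maximum in (3) lies in $[0,1]$. By Hoeffding's inequality, it suffices to average it over $\lceil\ln(2/\delta)/(2\varepsilon^2)\rceil$ independent draws of $\sigma$. □

By Theorem 2, $|V_{\mathcal D}|$ can be far smaller than $|CS(\mathcal D)|$. One might hope to save time by finding only one pattern for each support set. This cannot be done in output-polynomial time, under a standard assumption.

**Theorem 5** (Proof in Appendix A)**.** *Unless FPT = W[1], no algorithm computes $V_{\mathcal D}$ in time polynomial in $\|\mathcal D\|+|V_{\mathcal D}|$, even for datasets of strings.*

## 6. Discussion

We asked what replaces intersection for closed sequential patterns. The non-uniqueness observed in Reference [2] turns out to be controlled by sets of two or three transactions. Once their maximal common subsequences are known, all remaining closed patterns arise from a single-valued operation, the median. This gives a bound on the number of closed patterns per support set that is sharp for strings, and an incremental polynomial algorithm for arbitrary datasets.

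These are worst-case results, and we have not evaluated Algorithm 2 experimentally. It stores its whole output, and we have not optimized its polynomial factors. We leave two questions open: whether $CS(\mathcal D)$ can be listed with polynomial delay, and whether pairs can replace triples in Theorem 1 for sequences of itemsets.

## Appendix A. Missing Proofs

**Proof of Lemma 3.** Let $\mathrm{prev}_t(i,A)$ be the largest $j<i$ with $A\subseteq t[j]$, or $-\infty$ if there is none. For a common subsequence $x=A_1\cdots A_m$ of $J$, define vectors $L_j$ and $R_j$, indexed by $t\in J$, by
$$L_0(t)=0,\qquad L_j(t)=\mathrm{next}_t(L_{j-1}(t),A_j),$$
$$R_m(t)=|t|+1,\qquad R_{j-1}(t)=\mathrm{prev}_t(R_j(t),A_j).$$
The leftmost embedding of $A_1\cdots A_j$ in $t$ ends at $L_j(t)$, and the rightmost embedding of $A_{j+1}\cdots A_m$ starts at $R_j(t)$. In particular, $L_j(t)<R_j(t)$.

The sequence $x$ is maximal exactly when none of its extensions is common to $J$. For the two kinds of extension, this means that:

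- (a) for $0\le j\le m$, no item $b$ satisfies $\mathrm{next}_t(L_j(t),\{b\})<R_j(t)$ for all $t\in J$;
- (b) for $1\le j\le m$, no item $b\notin A_j$ satisfies $\mathrm{next}_t(L_{j-1}(t),A_j\cup\{b\})<R_j(t)$ for all $t\in J$.

We build a directed graph. Its vertices are the triples $(L,R,g)$ such that $0\le g\le h$, $0\le L(t)<R(t)\le|t|+1$ for all $t\in J$, and $(L,R)$ satisfies the condition in (a). There is an arc labelled by an itemset $A$ from $(L,R,g)$ to $(L',R',g+|A|)$ when both of the following hold:

- $L'(t)=\mathrm{next}_t(L(t),A)$ and $R(t)=\mathrm{prev}_t(R'(t),A)$ for all $t\in J$;
- no item $b\notin A$ satisfies $\mathrm{next}_t(L(t),A\cup\{b\})<R'(t)$ for all $t\in J$.

Since $L(t)<L'(t)<R'(t)$, these conditions force $A=\bigcap_{t\in J}t[L'(t)]$. Thus each pair of vertices has at most one candidate label. There are at most $(\ell+2)^7$ vertices, so the graph can be built in polynomial time. It is acyclic because $g$ increases along arcs.

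Call a vertex a *source* if $L=0$ and $g=0$, and a *target* if $R(t)=|t|+1$ for all $t$ and $g=h$. On a path from a source to a target, possibly with no arcs, the labels determine the $L$-vectors from the left and the $R$-vectors from the right. The $L$-vectors are finite, so the labels spell a common subsequence $x$ of item-length $h$. The vectors on the path are those defined above for $x$, so (a) and (b) hold and $x$ is maximal. Conversely, every $x\in MCS(J)$ of item-length $h$ defines exactly one such path.

These paths can be counted by dynamic programming. After deleting the vertices from which no target is reachable, depth-first search lists them with polynomial delay. □

**Proof of Theorem 5.** Deciding whether $k$ strings $s_1,\dots,s_k$ over an alphabet $\Sigma$ have a common subsequence of length $m$ is W[1]-hard with parameter $k$ [17]. We may assume $2\le m\le|s_1|$. The reduction uses reversed blocks, as in Reference [4].

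The items are the pairs $(c,j)$, with $c\in\Sigma$ and *index* $1\le j\le m$. Let $B_j$ be a string listing all items of index $j$. The dataset has the following $k+2$ transactions:

- $t_0=B_1\cdots B_m$;
- for $1\le i\le k$, the string $t_i$ obtained from $s_i$ by replacing each letter $c$ with $(c,m)(c,m-1)\cdots(c,1)$;
- $t_{k+1}=(B_m\cdots B_1)^{m-1}$.

A subsequence of $t_0$ is contained in $t_{k+1}$ if and only if it omits some index. Indeed, one copy of $B_m\cdots B_1$ accommodates all its items of one index, but not two items of increasing indices.

A subsequence of $t_0$ that uses every index contains a string $(c_1,1)\cdots(c_m,m)$. For $1\le i\le k$, this string is contained in $t_i$ if and only if $c_1\cdots c_m\sqsubseteq s_i$, because the indices decrease within the replacement of each letter.

Hence $\{t_0,\dots,t_k\}$ is a support set if and only if $s_1,\dots,s_k$ have a common subsequence of length $m$. Since $|V_{\mathcal D}|\le2^{k+2}$, an algorithm as in the statement would decide this in time $2^{O(k)}\mathrm{poly}(\|\mathcal D\|)$, which implies FPT = W[1]. □
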